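\documentclass[a4paper]{article}
\usepackage{geometry,times,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newcommand{\fX}{\mathbf{X}}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\toll}{\mathsf{toll}}
\newcommand{\df}{\mathsf{def}}
\newcommand{\Sig}{\Sigma_2^p}

\title{Beating $1/4$-EF1 with Pareto Optimal Interval Schedules Is $\Sig$-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how fair a Pareto optimal (PO) schedule can be when interval jobs are allocated to agents with different utilities. Li, Li and Zhang showed that maximizing the Nash social welfare gives a PO schedule that is $1/4$-approximately envy-free up to one job ($1/4$-EF1). We show that $1/4$ is a sharp complexity threshold. For every fixed $\alpha\in(1/4,1]$ and $k\geqslant1$, it is $\Sig$-hard to distinguish instances that have an exactly envy-free PO schedule from instances in which no weakly PO schedule is $\alpha$-approximately envy-free up to $k$ jobs. The jobs are rigid and have only two lengths, and the number of agents is part of the input. In particular, no PO rule guarantees more than $1/4$-EF1. Unless the polynomial hierarchy collapses, no polynomial-time algorithm with an NP oracle guarantees PO and a larger constant, even when an envy-free PO schedule is promised to exist. For identical utilities, and for two agents, the threshold is $1/2$ and exceeding it is NP-hard.
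\end{abstract}

\section{Introduction}

Consider a department that distributes paid shifts among its teaching assistants. Every shift has fixed hours, nobody can work two overlapping shifts, and the assistants disagree about which shifts are attractive. The department wants a roster that is \emph{Pareto optimal} (PO), meaning that nobody can be helped without hurting somebody else. It also wants the roster to be as close as possible to \emph{envy-free up to one job} (EF1).

This is the \emph{fair interval scheduling problem} (FISP) of Li, Li and Zhang~\cite{LLZ}. They showed that EF1 and PO can be incompatible, and their example rules out $\alpha$-EF1 together with PO for every $\alpha>1/2$. They also proved that a schedule of maximum Nash social welfare (MaxNSW) is PO and $1/4$-EF1, and that this analysis of MaxNSW is tight. However, their tight instance has another PO schedule that is exactly envy-free, so it does not limit other rules.

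Two ways of improving on MaxNSW thus remain. A different rule might have a better worst-case guarantee. Failing that, an algorithm might do better on the instances that allow it. The department could, for example, run an integer programming solver repeatedly and hope for a nearly fair roster whenever a perfectly fair and efficient one exists. We show that the first is impossible, and that the second is impossible under a standard complexity assumption.

\subsection{Main Results}

{\bf Non-identical Utilities.} Our main result is a hardness gap that reaches from exact envy-freeness (EF) down to the guarantee of MaxNSW. It holds for rigid jobs, where a single agent's best bundle can be found in polynomial time. It survives the removal of any fixed number $k$ of jobs (EF$k$), as well as the relaxation of PO to weak PO.

{\bf Main Result 1.} For every fixed $\alpha\in(1/4,1]$ and $k\geqslant1$, it is $\Sig$-hard to distinguish rigid FISP instances that have an EF and PO schedule from those that have no $\alpha$-EF$k$ and weakly PO schedule. The number of agents is part of the input.

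In particular, instances of the second kind exist, which closes the gap between $1/4$ and $1/2$ left in~\cite{LLZ}. A MaxNSW schedule can be found in polynomial time with an NP oracle, and the gap shows that its factor is the best that such algorithms can offer even on favorable instances.

{\bf Main Result 2.} Fix a rational $\alpha\in(1/4,1]$. Deciding whether an $\alpha$-EF1 and PO schedule exists is $\Sig$-complete. Unless $\Sig=\mathrm{P}^{\mathrm{NP}}$, no polynomial-time algorithm with an NP oracle finds such a schedule on all rigid instances that have an EF and PO schedule.

{\bf Identical Utilities or Two Agents.} Our construction uses many agents with different utilities. Short arguments show that the threshold moves in the two basic special cases. Here the hardness also holds for \emph{individual optimality} (IO), the weaker efficiency notion of~\cite{LLZ}.

{\bf Main Result 3.} If the utilities are identical, or if there are two agents, a $1/2$-EF1 and PO schedule always exists. For every fixed $\alpha\in(1/2,1]$, deciding whether an $\alpha$-EF1 and PO (or IO) schedule exists is NP-hard, even for two identical agents and rigid jobs.

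\subsection{Related Works}

Without constraints, MaxNSW is EF1 and PO for additive utilities~\cite{CKM}. Wu, Li and Gan~\cite{WLG} proved the factor $1/4$ for budget constraints and for subadditive valuations, and Wang, Chen and Nong~\cite{WCN} proved it for independence systems. Under matroid constraints the factor of MaxNSW is $1/2$~\cite{CES,WCN}. Cookson, Ebadian and Shah~\cite{CES} pointed out the factor-two gap between such guarantees and the known upper bounds for arbitrary PO allocations. For submodular valuations, EF1 and PO were recently shown to be incompatible~\cite{CN,MS}. Chandramouleeswaran and Nimbhorkar~\cite{CN} also exclude factors above $3/4$ in that setting, and prove that deciding whether an EF$k$ and PO allocation exists is NP-hard. If efficiency is relaxed instead, EF1 is compatible with $1/2$-approximate PO for subadditive valuations~\cite{BS}.

Deciding whether an EF and PO allocation exists is $\Sig$-complete~\cite{BL,KBKZ}; see~\cite{BT,LNT} for recent work on related existence problems. Our contribution is a multiplicative gap in the fairness requirement, and this gap is optimal. Other work on FISP improves the maximin share guarantee~\cite{Hum} and bounds the price of EF1~\cite{BSV}.

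We use several earlier ideas. As in~\cite{BL,KBKZ}, the allocation encodes the existential quantifier and Pareto improvements encode the universal one. Each of our ``traps'' is a rescaled form of the tight example for MaxNSW in~\cite{LLZ,WLG}. We also use the textbook fact that Pareto optimality becomes welfare maximization when agents can pay each other. The new part is a way to force every reasonably fair and efficient schedule into a trap.

\section{Preliminaries}

\subsection{Fair Interval Scheduling Problem}

An FISP instance has a set of jobs and $m$ agents. Time is divided into slots. Every job has a release time, a deadline and a processing time, and a set of jobs is \emph{feasible} if one machine can process all of them in time, without overlap or preemption. A job is \emph{rigid} if it must occupy its whole window. A set of rigid jobs is thus feasible exactly when their windows are pairwise disjoint.

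Agent $a$ has a rational utility $u_a(j)\geqslant0$ for job $j$, and $u_a$ is additive on feasible sets. The utilities are \emph{identical} if $u_a$ does not depend on $a$. A \emph{schedule} $\fX=(X_a)_a$ gives the agents pairwise disjoint feasible bundles. The set of unscheduled jobs is denoted by $X_0$. We write $[n]=\{1,\dots,n\}$ and $H_n=\sum_{i=1}^n1/i$, with $H_0=0$.

\subsection{Solution Concepts}

\begin{definition}[EF and $\alpha$-EF$k$ Schedule]
A schedule is EF if $u_a(X_a)\geqslant u_a(X_{a'})$ for all agents $a,a'$. It is $\alpha$-EF$k$ if for all $a,a'$ there is a set $S$ of at most $k$ jobs with $u_a(X_a)\geqslant\alpha\cdot u_a(X_{a'}\setminus S)$.
\end{definition}

\begin{definition}[PO, Weakly PO and IO Schedule]
A schedule is PO if no schedule makes some agent better off and no agent worse off. It is weakly PO if no schedule makes every agent better off. It is IO if no agent $a$ strictly prefers a feasible subset of $X_a\cup X_0$ to $X_a$.
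\end{definition}

PO implies both weak PO and IO. A \emph{MaxNSW schedule} maximizes the number of agents with positive utility and, subject to this, the product of the positive utilities.

\begin{theorem}[\cite{LLZ}]\label{thm:nsw}
In every FISP instance, every MaxNSW schedule is $1/4$-EF1 and PO.
\end{theorem}

The proof in~\cite{LLZ} reschedules a violating pair so that the envious agent gets more than twice her utility and the other agent keeps at least half of hers. It therefore also covers the above convention for zero utilities.

\section{Hardness of Approximately EF1 and PO Scheduling}

\begin{theorem}\label{thm:main}
Fix $\alpha\in(1/4,1]$ and an integer $k\geqslant1$. It is $\Sig$-hard to distinguish FISP instances that have an EF and PO schedule from those that have no $\alpha$-EF$k$ and weakly PO schedule. This holds even if all jobs are rigid and there are only two processing times.
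\end{theorem}

We first describe the idea. There are two distinguished agents, the \emph{players}. For each pair $(x_1,x_2)$ of utility levels, a set of jobs called a \emph{lot} gives the players exactly these levels. Taking the lot costs the other agents $f(x_1)+f(x_2)$ in total, where $f(x)$ is roughly a small power of $x$. These other agents can compensate each other with many tiny jobs, the \emph{coins}, so an efficient schedule must serve the players at minimum cost.

In the relevant range of levels the lot is a \emph{trap}: one player holds a single long job and values the other's bundle almost four times as much. They could remove the envy by discarding the long job and sharing the other bundle. But the resulting levels are supplied more cheaply by another lot. They could also take long jobs without paying for the lots. To prevent this, each such job has a \emph{keeper}, who is very expensive to treat fairly once she loses it. The only way out is an \emph{escape lot}, which is cheap enough exactly when a given quantified formula is true.

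\subsection{Two Building Blocks}

Fix $\alpha$ and $k$, and fix a rational $c$ with $1/\alpha<c<4$. The first lemma provides the function $f$. Property (P2), which says that sharing a trap is wasteful, is where the constant $4$ comes from.

\begin{lemma}\label{lem:f}
There are positive integers $x_0,U$, a rational $\gamma>0$ and a function $f:\mathbb{Z}_{\geqslant0}\to\mathbb{Q}$ with $f(0)=0$ such that the following hold, where $g=4x_0+k+4$ and $\delta=1/(2g)$.
\begin{enumerate}[label=\textup{(P\arabic*)}]
\item The increments $f(x)-f(x-1)$ are positive, strictly decreasing and smaller than $\delta$. They are larger than $\gamma$ for $x\leqslant2U$.
\item $f(\lceil cxt/y\rceil)+f(y-t)<f(x)+f(y)$ for all integers $x_0\leqslant x\leqslant y\leqslant U$ and $0\leqslant t\leqslant y$.
\item $\alpha c(x-k)\geqslant x+1$ for all $x\geqslant x_0$.
\item $4(k+408/\gamma)+g\leqslant U$.
\end{enumerate}
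\end{lemma}

\begin{proof}
For $p\in(0,1)$ let $q=p/(1-p)$ and $M=((c^q+1)/2)^{1/q}$. As $p\to0$ we have $M\to\sqrt c<2$, so we can fix $p$ with $M<2$. Since $\alpha c>1$, we can then fix $x_0$ such that (P3) holds and $M(1+1/x_0)<2$.

Consider $f_0(x)=\frac\delta2x^p$. For $\tau\in[0,1]$, H\"older's inequality gives
\[
c^p(\tau+1/x_0)^p+(1-\tau)^p\leqslant(c^q+1)^{1-p}(1+1/x_0)^p=2^{1-p}\bigl(M(1+1/x_0)\bigr)^p<2.
\]
Let $x_0\leqslant x\leqslant y$ and $\tau=t/y$. As $c>1$, we have $\lceil cx\tau\rceil\leqslant cx(\tau+1/x_0)$, and therefore
\[
\lceil cx\tau\rceil^p-x^p<x^p\bigl(1-(1-\tau)^p\bigr)\leqslant y^p\bigl(1-(1-\tau)^p\bigr)=y^p-(y-t)^p.
\]
So $f_0$ satisfies (P2) for every $U$. Its increments up to $2U$ exceed $d=\frac{\delta p}{2}(2U)^{p-1}$, so (P1) holds for any rational $\gamma\in[d/2,d]$. Then $1/\gamma=O(U^{1-p})$, and (P4) holds once $U$ is large enough.

The conditions on $f_0(1),\dots,f_0(4U)$ are finitely many strict inequalities. We replace these numbers by nearby rationals, and continue beyond $4U$ by halving the increment at each step.
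\end{proof}

By (P1), $f(x+y)<f(x)+f(y)$ for all $x,y\geqslant1$. The harmonic numbers are strictly subadditive in the same sense. We also fix $R$ with
\begin{equation}\label{eq:R}
\delta H_R>2f(U),
\end{equation}
and put $\theta=(g+1)R$. All these parameters depend only on $\alpha$ and $k$. Note that $\gamma<\delta<1/4$.

All our jobs are rigid. A \emph{short} job occupies one slot of a common interval $[1,T]$, and a \emph{long} job occupies all of $[1,T]$. A \emph{coin} occupies a slot of its own after $T$, so coins can be added to any bundle. Unless stated otherwise, a short job shares its slot with no other short job. Utilities that we do not specify are zero.

The second building block makes a set of jobs available at a flat price. A \emph{lot} is a set of $N$ short jobs $e_1,\dots,e_N$ in distinct slots, together with a \emph{price} $P\in(0,N]$. Every lot has its own \emph{switch}. The switch consists of long jobs $\ell_1,\dots,\ell_N$, short jobs $z_{il}$ for $i,l\in[N]$, and $2N$ agents:
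\begin{itemize}
\item \emph{row agent} $i$ values $e_i$ at $1$, each $z_{il}$ at $2/N$, and $\ell_i$ at $3-P/N$;
\item \emph{column agent} $l$ values each $z_{il}$ at $2/N$, and $\ell_l$ at $2$.
\end{itemize}
Nobody else values the jobs $\ell_i$ and $z_{il}$. In the \emph{off position}, the column agents hold the long jobs, and each row agent holds all available short jobs that she values. In the \emph{on position}, the row agents hold the long jobs and the column agents hold the jobs $z_{il}$.

\begin{lemma}\label{lem:switch}
Suppose that exactly $q$ jobs of a lot are unavailable to its switch. Then the largest total utility that the agents of the switch can get from short and long jobs is $5N-\min\{P,q\}$.
\end{lemma}

\begin{proof}
The off position gives $5N-q$ and the on position gives $5N-P$. For the upper bound, let $s$ be the number of row agents who hold their long job, and let $t$ be the number of column agents who do not hold theirs. Then $s\leqslant t$. At least $s(N-t)$ of the jobs $z_{il}$, and at least $\max\{s,q\}$ of the jobs $e_i$, contribute nothing. So the total is at most
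\[
s\Bigl(3-\frac PN\Bigr)+2(N-t)+\frac2N\bigl(N^2-s(N-t)\bigr)+N-\max\{s,q\}.
\]
This falls short of $5N$ by
\[
\frac{sP}{N}+2(t-s)+\frac{2s(N-t)}{N}+\max\{0,q-s\}\;\geqslant\;\frac{sP}{N}+\frac{2s(N-s)}{N}+\max\{0,q-s\}.
\]
If $s\leqslant N/2$, the right side is at least $s+\max\{0,q-s\}\geqslant q$. Otherwise it is at least $sP/N+N-s\geqslant P$.
\end{proof}

\subsection{The Hard Instance}

Let $\varphi$ be a CNF formula whose variables are divided into \emph{outer} and \emph{inner} ones. Call $\varphi$ \emph{positive} if some assignment to the outer variables has no satisfying extension, and \emph{negative} otherwise. Deciding whether $\varphi$ is positive is $\Sig$-complete~\cite{Sto,Wra}.

We first normalize $\varphi$. For every variable $b$ we add an inner variable $\bar b$, replace $\neg b$ by $\bar b$, and add the clauses $(b\vee\bar b)$ and $(\neg b\vee\neg\bar b)$. We then insert a new inner variable $b_0$ into every clause and add the clause $C_0=(\neg b_0)$. This does not change which outer assignments have a satisfying extension. Now every variable occurs negated exactly once and unnegated at least once. Clauses are regarded as sets of literals, and $\Delta$ denotes the reciprocal of the number of clauses.

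\paragraph{Players and main lots.} There are two players $a_1,a_2$. For each $(x_1,x_2)\in[2U]^2$ there is a \emph{main lot} with price $f(x_1)+f(x_2)$. It is a \emph{trap} if $x_0\leqslant x_1,x_2\leqslant U$, and \emph{plain} otherwise.
\begin{itemize}
\item A plain lot consists of $x_1$ jobs worth $1$ to $a_1$ and $x_2$ further jobs worth $1$ to $a_2$.
\item In a trap, let $x=\min\{x_1,x_2\}$ and $y=\max\{x_1,x_2\}$. The player with level $x$ is \emph{poor} and the other is \emph{rich}; ties are broken arbitrarily. The trap has its own agent, the \emph{keeper}. The lot is $D\cup K$. The set $D$ has $y$ jobs, each worth $1$ to the rich player and $cx/y$ to the poor player. The set $K$ has $\theta$ jobs, each worth $1$ to the keeper. The trap also has a long job $L$, outside the lot, worth $x$ to the poor player and $\theta$ to the keeper.
\end{itemize}
The jobs of the plain lots and of the sets $D$ are called \emph{visible}.

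\paragraph{Bases and ladders.} Each player and each keeper has a \emph{base} of $g$ short jobs, each worth $1$ to her. A base is not a lot. It has its own agent, called its \emph{guard}, who values each of its jobs at $2\delta=1/g$.

Each keeper also has $R$ lots called \emph{rungs}. Rung $r\in[R]$ has price $\delta(H_r+g)$ and consists of $(g+1)r$ jobs, each worth $1$ to the keeper. It has its own guard, who values $gr$ of these jobs at $\delta/r$ each. The base and the rungs of a keeper form her \emph{ladder}.

All short jobs valued by a keeper are placed in the same $\theta$ slots, with distinct slots inside each lot and each base. Hence she never gets more than $\theta$ from short and long jobs.

\paragraph{The formula.} Each clause has its own slot. Every unnegated occurrence of a variable is a short job in the slot of its clause. Let $O_b$ be the set of these jobs for variable $b$. The negated occurrence of $b$ is a long job $n_b$.
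\begin{itemize}
\item Each clause has a \emph{clause agent}, who values each occurrence in the clause at $\Delta$. She can hold at most one of them.
\item Each inner variable $b$ has an \emph{inner agent}, who values each job of $O_b$ at $\Delta$ and values $n_b$ at $\Delta|O_b|$.
\item Each outer variable $b$ has a short \emph{toll job} $t_b$, with its own guard who values it at $1$. It also has a \emph{selector}, who values each job of $O_b\cup\{t_b\}$ at $2$ and values $n_b$ at $2|O_b|+1$.
\end{itemize}
The agent of a variable is meant to hold the occurrences of the false literal. Thus holding $n_b$ means that $b$ is true.

\paragraph{The escape lot.} This lot has price $2f(U)+\Delta/2$. It consists of $U$ jobs worth $1$ to $a_1$, another $U$ jobs worth $1$ to $a_2$, and a job $e^*$. The job $e^*$ lies in the slot of $C_0$ and is worth $\Delta$ to the agent of $C_0$.

\paragraph{Observers and coins.} Let $m'$ be the number of agents so far and $n'$ the number of visible jobs. We add $m'+2n'$ \emph{observers}, who value every visible job at $\gamma$. So $m=2(m'+n')$.

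Players, keepers and selectors are called \emph{principals}, and all other agents are called \emph{paid}. The \emph{value} of an agent is her utility from short and long jobs, that is, without coins. A paid agent other than an observer always has value at most $3$.

Let $Q$ be the least common denominator of the utilities defined so far. Each coin is worth $\eta=1/(kQm)$ to every paid agent, and we measure amounts of \emph{money} in this way. The total money is $50$ for each switch agent plus $51$ for each other paid agent. More than half of the agents are paid, so the total lies between $25m$ and $51m$. Principals value all coins equally, at a rate such that all coins together are worth $1/(2Q)$. In particular, the utility of a principal is less than her value plus $1$.

This completes the instance. Every price is at most the size of its lot, since $f(x)\leqslant\delta x$. For fixed $\alpha$ and $k$, the number of lots and their sizes are constant, and $Q$ and $m$ are $O(|\varphi|)$. So the instance can be built in polynomial time.

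\subsection{The Cost of a Schedule}

An \emph{arrangement} gives disjoint feasible sets of short and long jobs to the agents outside the switches, such that everyone holds only jobs that she values positively. A schedule induces an arrangement by dropping the coins, the bundles of switch agents and all jobs that are worthless to their holders.

Fix an arrangement $Y$. A lot with price $P$, of which $q$ jobs are assigned, is \emph{used} if $q>0$. It is \emph{open} if $q\geqslant P$ and \emph{closed} otherwise. We let $\cost(Y)$ be the sum of the following terms:
\begin{itemize}
\item for each lot, $\min\{P,q\}$ minus the value that guards and observers get from its jobs;
\item for each base, $2\delta$ times the number of its jobs that its guard does not hold;
\item $\toll(Y)$, the number of toll jobs not held by their guards;
\item the \emph{deficit} $\df(Y)$, the total amount by which clause agents and inner agents fall short of their largest possible values, which are $\Delta$ and $\Delta|O_b|$ respectively.
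\end{itemize}
The deficit is a nonnegative multiple of $\Delta$. Summing Lemma~\ref{lem:switch} over all lots gives the following.

\begin{observation}\label{obs:W}
There is a number $W$ such that, in every schedule with arrangement $Y$, the paid agents have total value at most $W-\cost(Y)$. Every arrangement extends to a schedule that attains this bound.
\end{observation}

We next bound the cost of serving a keeper, and then the cost of serving the players.

\begin{lemma}\label{lem:ladder}
If a keeper holds $z$ jobs of her ladder, then the ladder costs at least $\delta H_z$. If it costs exactly $\delta H_z$, then some guard holds at least $4(z+1)+k$ jobs of the ladder.
\end{lemma}

\begin{proof}
Suppose that the keeper holds $n$ jobs of rung $r$ and its guard holds $h$. If the rung is closed, it costs $n+h-\delta h/r\geqslant n$. This is at least $\delta H_n$, and larger if $n>0$. If the rung is open, it costs
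\[
\delta H_r+\frac{\delta}{r}(gr-h),\qquad\text{where } gr-h\geqslant\max\{0,n-r\}.
\]
Since $H_n-H_r<(n-r)/r$ for $n>r$, this is at least $\delta H_n$, with equality only if $n=r$ and $h=gr$. If the keeper holds $n$ jobs of the base, the base costs at least $2\delta n$. So it costs at least $\delta H_n$, with equality only if its guard holds all of it.

The bound follows from the subadditivity of $H$. Suppose that equality holds. If $z=0$, the guard of the base holds $g\geqslant4+k$ jobs. If $z\geqslant1$, strict subadditivity implies that all $z$ jobs come from one rung. This must be rung $z$, and its guard holds $gz\geqslant(8+k)z\geqslant4(z+1)+k$ jobs.
\end{proof}

A plain lot is \emph{standard} if each player holds all of its jobs that she values. A trap is \emph{standard} if the poor player holds $L$ and the rich player holds all of $D$. In both cases, the main lot $(x_1,x_2)$ gives value $x_i$ to $a_i$. An arrangement is \emph{locked} if the keeper of every closed trap has value $\theta$.

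\begin{lemma}\label{lem:cost}
Let $Y$ be a locked arrangement in which the players have values $V_1,V_2$, and let
\[
E=\cost(Y)-\toll(Y)-f(\lceil V_1\rceil)-f(\lceil V_2\rceil).
\]
Then $E\geqslant\df(Y)$, and $E\geqslant\Delta/2$ if the escape lot is used. If $E=0$ and $V_1>0$, then the guards of the players' bases hold these bases entirely, and $(V_1,V_2)$ is the index of a standard main lot.
\end{lemma}

\begin{proof}
Consider a main lot. Let $B$ be its cost plus, for a trap, the cost of its keeper's ladder. The latter is nonnegative by Lemma~\ref{lem:ladder}. Let $v_i$ be the value that $a_i$ gets from the lot and, for a trap, from $L$. We claim that
\begin{equation}\label{eq:block}
B\geqslant f(\lceil v_1\rceil)+f(\lceil v_2\rceil),\quad\text{with equality only if $v_1=v_2=0$ or the lot is standard.}
\end{equation}
Let $n_i$ be the number of jobs of the lot held by $a_i$, and let $o$ be the number held by observers.

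\emph{Case 1: the lot is closed and no player holds its job $L$ (if it has one).} Then $B\geqslant n_1+n_2$, while $f(\lceil v_i\rceil)\leqslant f(4n_i)\leqslant4\delta n_i$. The claim follows since $4\delta<1$.

\emph{Case 2: the lot is a closed trap and the poor player holds $L$.} As $Y$ is locked, the keeper holds $\theta$ short jobs, say $z$ from her ladder and $\theta-z$ from $K$. If the rich player holds $n$ jobs of $D$, then Lemma~\ref{lem:ladder} and~\eqref{eq:R} give
\[
B\geqslant n+(\theta-z)+\delta H_z\geqslant n+\delta H_\theta>f(n)+f(x).
\]

\emph{Case 3: the lot is plain and open.} Then $B=f(x_1)+f(x_2)-\gamma o$, where $o\leqslant(x_1-n_1)+(x_2-n_2)$. By (P1), $f(x_i)-f(n_i)\geqslant\gamma(x_i-n_i)$, with equality only if $n_i=x_i$.

\emph{Case 4: the lot is an open trap.} Suppose that the rich player holds $n$ jobs of $D$ and the poor player holds $t$. Then $o\leqslant y-t-n$, so (P1) gives $\gamma o\leqslant f(y-t)-f(n)$. Hence
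\[
B\geqslant f(x)+f(y)-f(y-t)+f(n),
\]
with equality only if $n=y-t$. If the poor player holds $L$, then $t=0$ and the claim follows. Otherwise she gets $cxt/y$, and~\eqref{eq:block} holds strictly by (P2). This proves~\eqref{eq:block}.

The players have two other sources of value. If $a_i$ holds $n$ jobs of her base, the base costs at least $2\delta n$. So it costs at least $f(n)$, with equality only if its guard holds all of it. Now suppose that $q\geqslant1$ jobs of the escape lot are assigned, and that $a_i$ holds $n_i\leqslant U$ of them. Since $q-f(n_1)-f(n_2)\geqslant(1-\delta)q\geqslant\Delta/2$, this lot costs
\[
\min\{2f(U)+\Delta/2,\,q\}\geqslant f(n_1)+f(n_2)+\Delta/2.
\]

Adding all these bounds and using the monotonicity and subadditivity of $f$ gives both lower bounds on $E$. If $E=0$, then the escape lot is unused and every bound is tight. So the players' bases are held by their guards, and the players get value only from standard main lots. By strict subadditivity there is at most one such lot, and if $V_1>0$ there is exactly one.
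\end{proof}

\subsection{Positive Formulas}

\begin{lemma}\label{lem:yes}
If $\varphi$ is positive, then the instance has an EF and PO schedule.
\end{lemma}

\begin{proof}
Let $\sigma$ be an outer assignment with no satisfying extension. We define a schedule $\fX$ as follows.
\begin{itemize}
\item Each player gets her $U$ jobs of the escape lot, and each keeper gets her job $L$.
\item The selector of $b$ gets $n_b$ if $\sigma(b)$ is true, and $O_b\cup\{t_b\}$ otherwise. All bases and all remaining toll jobs go to their guards.
\item The agent of each inner variable $b$ gets $n_b$. The agent of $C_0$ gets $e^*$, and every other clause agent gets the occurrence of $b_0$ in her clause.
\item The switch of the escape lot is on, and all other switches are off.
\item Each switch agent gets money $50$, and each other paid agent gets money $51$.
\end{itemize}

\emph{The schedule is EF.} Every switch agent has value at least $2$. She has her largest possible value unless she is a row agent of the escape lot, and in that case she values the short and long jobs of any other agent at most $2$. So she envies no switch agent. Any bundle outside the switches is worth at most $51+1$ to her.

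The other paid agents have the most money. Guards of bases, clause agents and inner agents also have their largest possible values. The short jobs valued by an observer or a rung guard are worth at most $1$ each and are held by distinct row agents, who have money $50$. A toll job is held by its guard or by a selector, who has no money. So no paid agent is envious.

A keeper has value $\theta\geqslant g+1$, and every other bundle is worth less than $g+1$ to her. A player has value $U\geqslant g+1$. She values the bundle of a keeper at most $U$, and every other bundle at less than $g+1$. A selector has value at least $3$, and every other bundle is worth less than $3$ to her.

\emph{The schedule is PO.} Let $Y$ be the arrangement of $\fX$. Then $\cost(Y)=\toll(Y)+2f(U)+\Delta/2$, and $\fX$ attains the bound of Observation~\ref{obs:W}. Suppose that nobody is worse off in a schedule $\fX'$, with arrangement $Y'$ and player values $V_1,V_2$. Values are multiples of $1/Q$, and all coins together are worth less than $1/Q$ to a principal. So no principal has a lower value in $Y'$ than in $Y$. Hence $Y'$ is locked and $V_1,V_2\geqslant U$. Moreover, each selector either keeps her jobs or changes from $n_b$ to $O_b\cup\{t_b\}$. In particular, $\toll(Y')\geqslant\toll(Y)$.

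We claim that
\begin{equation}\label{eq:yes}
\cost(Y')\geqslant\toll(Y)+f(\lceil V_1\rceil)+f(\lceil V_2\rceil)+\Delta/2,
\end{equation}
and that the inequality is strict if some selector changes. If one does, then $\toll(Y')\geqslant\toll(Y)+1$ and Lemma~\ref{lem:cost} gives the claim. The lemma also gives the claim if the escape lot is used or $\df(Y')\geqslant\Delta$. In the remaining case, the agent of every variable $b$ holds either $n_b$ or all of $O_b$. Set $b$ to true in the first case and to false in the second. This extends $\sigma$. Every clause agent holds an occurrence, and it must be an occurrence of a true literal. This contradicts the choice of $\sigma$.

By~\eqref{eq:yes}, $\cost(Y')\geqslant\cost(Y)$. The paid agents hold all the money in $\fX$, so their total utility is no larger in $\fX'$. Since none of them loses, none of them gains, they still hold all the money, and $\cost(Y')=\cost(Y)$. It follows that $V_1=V_2=U$ and that no selector changes. The keepers already have their largest possible values. So nobody gains.
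\end{proof}

\subsection{Negative Formulas}

Throughout this subsection, we suppose that $\fX$ is an $\alpha$-EF$k$ and weakly PO schedule with arrangement $Y$. We first show that fairness leaves the paid agents enough money to compensate each other.

\begin{lemma}\label{lem:money}
Let $Y'$ be an arrangement in which no principal has a lower value, and no observer has a higher value, than in $Y$. Then $\cost(Y')\geqslant\cost(Y)$.
\end{lemma}

\begin{proof}
Some agent has money at least $25$ in $\fX$, and $k$ coins are worth at most $1$. So every paid agent has utility at least $24\alpha>6$. A paid agent other than an observer has value at most $3$, and hence has money at least $3$.

Suppose that $\cost(Y')<\cost(Y)$. Extend $Y'$ as in Observation~\ref{obs:W}, and let everybody keep her coins from $\fX$. The total value of the paid agents increases. The increase is a multiple of $1/Q$, so it is at least $m\eta$.

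Every paid agent whose value rises now pays the increase into a common pot. She is not an observer and the increase is at most $3$, so she can afford it. Every paid agent whose value falls is refunded from the pot. All these amounts are multiples of $\eta$. Nobody is now worse off than in $\fX$, and at least $m$ coins remain in the pot. Giving one to each agent contradicts weak PO.
\end{proof}

\begin{lemma}\label{lem:locked}
The arrangement $Y$ is locked.
\end{lemma}

\begin{proof}
Suppose that the keeper of a closed trap does not hold $L$. Let her hold $z'$ jobs of her ladder and $z''$ jobs of $K$, so that her value is $z=z'+z''\leqslant\theta$. Take away all jobs of the keeper and of her rung guards, and give her whole base to its guard. The ladder now costs $0$, and the cost of the trap drops by $z''$ because it is closed. By Lemma~\ref{lem:ladder}, the total saving $s$ satisfies
\[
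s\geqslant\delta H_{z'}+z''\geqslant\delta H_z.
\]

If $z>R$, we now give all of $K$ to the keeper. This adds at most the price of the trap, which is at most $2f(U)<\delta H_R<s$. This contradicts Lemma~\ref{lem:money}.

So $z\leqslant R$. If $z\geqslant1$, we give the guard of rung $z$ the $gz$ jobs that she values, and we give the other $z$ jobs of the rung to the keeper. If $z=0$, we do nothing. Either way we add exactly $\delta H_z$, so Lemma~\ref{lem:money} forces $s=\delta H_z$. Hence $z''=0$, and the ladder costs exactly $\delta H_z$ in $Y$. By Lemma~\ref{lem:ladder}, some guard holds at least $4(z+1)+k$ jobs that the keeper values at $1$. The keeper's utility is less than $z+1$, which contradicts $\alpha$-EF$k$.
\end{proof}

\begin{lemma}\label{lem:range}
Each player $a_i$ holds at most $(U-g)/4$ visible jobs, and her value $V_i$ satisfies $0<V_i\leqslant2U$.
\end{lemma}

\begin{proof}
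At least $m'+n'=m/2$ observers hold no visible job, and fewer than $m/2$ agents have money above $102$. So some observer has utility at most $102$. If $a_i$ holds $n$ visible jobs, then $\alpha\gamma(n-k)\leqslant102$. Hence $n\leqslant k+408/\gamma\leqslant(U-g)/4$ by (P4).

If $a_i$ holds a long job, then $V_i\leqslant U$. Otherwise she gets at most $4n$ from visible jobs, at most $g$ from her base and at most $U$ from the escape lot. So $V_i\leqslant2U$.

Finally, suppose that $V_i=0$. The guard of her base must hold all of it, since otherwise giving the guard the rest would contradict Lemma~\ref{lem:money}. Then $a_i$ has utility less than $1<\alpha(g-k)$, which contradicts $\alpha$-EF$k$.
\end{proof}

\begin{lemma}\label{lem:no}
If $\varphi$ is negative, then the instance has no $\alpha$-EF$k$ and weakly PO schedule.
\end{lemma}

\begin{proof}
Let $\fX$ and $Y$ be as above. Set an outer variable $b$ to true if its selector holds $n_b$ in $Y$, and to false otherwise. Then no selector holds an occurrence of a true literal. Since $\varphi$ is negative, this assignment has a satisfying extension. We build an arrangement $Y'$ as follows.
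\begin{itemize}
\item Selectors and toll guards keep their jobs. Each inner agent gets the occurrences of her false literal, and each clause agent gets an occurrence of a true literal.
\item The main lot $(\lceil V_1\rceil,\lceil V_2\rceil)$, which exists by Lemma~\ref{lem:range}, is made standard. If it is a trap, its keeper gets $K$.
\item Every other keeper gets her job $L$, and every base goes to its guard. Nothing else is assigned.
\end{itemize}
No principal loses value and the observers hold nothing. By Lemma~\ref{lem:money},
\[
\cost(Y)\leqslant\cost(Y')=\toll(Y)+f(\lceil V_1\rceil)+f(\lceil V_2\rceil).
\]
By Lemma~\ref{lem:locked}, we may apply Lemma~\ref{lem:cost} to $Y$, and we have just shown that $E=0$. So in $Y$ the players' bases are held by their guards and the main lot $(V_1,V_2)$ is standard.

Comparing $a_i$ with the guard of her base gives $V_i+1>\alpha(g-k)>x_0+1$, so $V_1,V_2>x_0$. If the lot were plain, $a_i$ would hold $V_i$ visible jobs. Lemma~\ref{lem:range} would then give $V_1,V_2\leqslant U$, which is impossible for a plain lot with $V_1,V_2>x_0$.

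So the lot is a standard trap, with levels $x\leqslant y$. The poor player has utility less than $x+1$. After any $k$ jobs are removed, she still values the rich player's bundle at least $(y-k)\cdot cx/y\geqslant c(x-k)$. By (P3), this contradicts $\alpha$-EF$k$.
\end{proof}

\subsection{The Main Theorem and Its Consequences}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The instance is built from $\varphi$ in polynomial time. All its jobs are rigid and have processing time $1$ or $T$. Lemmas~\ref{lem:yes} and~\ref{lem:no} give the gap.
\end{proof}

\begin{corollary}\label{cor:main}
Fix a rational $\alpha\in(1/4,1]$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every $k$, some rigid instance has no $\alpha$-EF$k$ and weakly PO schedule.
\item Deciding whether an FISP instance has an $\alpha$-EF1 and PO schedule is $\Sig$-complete.
\item A $1/4$-EF1 and PO schedule can be found in polynomial time with an NP oracle. Unless $\Sig=\mathrm{P}^{\mathrm{NP}}$, no such algorithm finds an $\alpha$-EF1 and PO schedule on all rigid instances that have an EF and PO schedule.
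\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply Lemma~\ref{lem:no} to any negative formula. For (ii), hardness follows from Theorem~\ref{thm:main}. For membership, we guess a schedule together with its starting times. Then $\alpha$-EF1 can be checked in polynomial time, and PO is a coNP property.

For (iii), scale the utilities to integers. With an NP oracle, binary search finds the optimal number of agents with positive utility and the optimal product, and prefix search finds a schedule attaining them. Theorem~\ref{thm:nsw} applies to this schedule. Now suppose that an algorithm as in the second statement exists. Run it on the instance built from $\varphi$, stop it at its time bound, and check its output with one more oracle call. The output is $\alpha$-EF1 and PO exactly when $\varphi$ is positive. Thus $\Sig=\mathrm{P}^{\mathrm{NP}}$.
\end{proof}

\section{Identical Utilities or Two Agents}

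In this section we locate the threshold in two special cases. The proofs are elementary. For identical utilities we use the leximin rule, as Plaut and Roughgarden~\cite{PR} do without constraints. The hardness proof adapts the incompatibility examples of~\cite{LLZ}.

\begin{theorem}\label{thm:half}
Every FISP instance with identical utilities, and every FISP instance with two agents, has a $1/2$-EF1 and PO schedule.
\end{theorem}

\begin{proof}
For a feasible set $S$, let $u_a^-(S)$ be $u_a(S)$ minus the largest utility of a job in $S$, with $u^-_a(\emptyset)=0$. If the jobs of $S$ are listed in non-increasing order of $u_a$, then the odd-numbered jobs and the even-numbered jobs are each worth at least $u_a^-(S)/2$ in total.

For identical utilities, take a schedule whose utility vector, sorted in non-decreasing order, is lexicographically largest. It is PO. Suppose that $u(X_a)<u^-(X_{a'})/2$. Discard $X_a$, and give the odd-numbered jobs of $X_{a'}$ to $a$ and the even-numbered ones to $a'$. Both agents now have more than $u(X_a)$, which was the smaller of their utilities. This is a lexicographic improvement, a contradiction.

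For two agents, let $S_a$ be a feasible set that maximizes $u^-_a$. The agents take turns, each picking her best remaining job of her own set $S_a$ and passing if there is none. Before the $t$-th turn of $a$, at most $2t-1$ jobs have been picked. So she gets at least the utility of her even-numbered jobs, which is at least $u_a^-(S_a)/2$. Take a PO schedule $\fX$ in which both agents are at least as well off. It satisfies $u_a(X_a)\geqslant u^-_a(S_a)/2\geqslant u^-_a(X_{a'})/2$.
\end{proof}

\begin{theorem}\label{thm:halfhard}
Fix $\alpha\in(1/2,1]$ and $k\geqslant1$. For two agents with identical utilities and rigid jobs, it is NP-hard to distinguish instances that have an EF and PO schedule from those that have no $\alpha$-EF$k$ and IO schedule.
\end{theorem}

\begin{proof}
We reduce from the NP-complete problem \textsc{Partition}~\cite{GJ}: given positive integers with an even sum $2B$, decide whether some of them sum to $B$. Fix an integer $t$ with $2\alpha(2t+1-k)\geqslant2t+1$, and let $Z=(2t+1)B$. Create a short job for each integer, with that integer as its utility, and $2t$ further short jobs of utility $2B$. The short jobs occupy distinct slots. Add one long job of utility $Z-1/2$ that overlaps all of them.

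The short jobs have total utility $2Z$. An equal split of them must put $t$ of the added jobs on each side, so one exists exactly when the \textsc{Partition} instance is solvable. Such a split is EF. It is also PO, because the holder of the long job would get less than $Z$.

Now suppose that there is no equal split, and consider an IO schedule. Some agent holds the long job, since otherwise one agent has utility at most $Z-1$ and prefers it. By IO, the other agent holds all the short jobs. After $k$ of them are removed, the rest are worth at least $2Z-2Bk\geqslant Z/\alpha$. So the schedule is not $\alpha$-EF$k$.
\end{proof}

\section{Conclusion and Future Directions}

We showed that the $1/4$-EF1 guarantee of MaxNSW marks a sharp threshold for interval scheduling. Up to $1/4$, a fair and PO schedule always exists. Above $1/4$, existence is $\Sig$-hard to decide, even for rigid jobs and even if the only alternative is that an exactly envy-free PO schedule exists.

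Our construction has three limitations, and each suggests a question. First, the number of agents grows rapidly as $\alpha$ approaches $1/4$, and we do not know the best factor for a fixed number $m\geqslant3$ of agents. Second, it needs very long jobs, so it does not determine the threshold for bounded processing times. Third, its Pareto improvements involve many agents at once. For non-identical utilities, we therefore only know that the best EF1 factor compatible with IO lies between $1/4$ and $1/2$.

\end{document}
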